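# The worst-case depth of a digital scattering network is a quarter of its bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth at which a feature extractor can be truncated is governed by the base of its exponential energy decay. For scattering over compact abelian groups with at most $S$ frequencies per filter, the known base is $1-1/S$, and a single layer can attain it. We prove that the optimal base over many layers is $1-4/S+O(S^{-2})$. On every finite group of order $n$ it is $1-4/n+O(n^{-2})$, and for equivariant networks that may mix channels it is $1-2/S+O(S^{-2})$. Over locally compact abelian (LCA) groups, we show that the known dependence on the covering number has the right order. The dependence on the doubling constant can be reduced but not removed.

## I. Introduction

A deep feature extractor can only be evaluated to a finite depth. The energy $W_N(f)$ that reaches layer $N$ bounds what is lost by stopping there. Getter [1] showed that this energy decays exponentially for a wide range of digital networks, at rates that deteriorate with the size of the domain or the bandwidth of the filters. We ask how far these rates can be improved.

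Call $\alpha$ a *base* for a class of networks if there is a constant $C$ such that
$$W_N(f)\le C\,W_1(f)\,\alpha^{N-1}$$
for all networks in the class, all inputs $f$ and all $N\in\mathbb N$.

### A. Prior work

The study of energy decay in scattering convolutional neural networks (CNNs) begins with Mallat [2]. Rates over Euclidean domains appear in [3]–[6], and [6] shows that decay can be arbitrarily slow there. Three bases for scattering over groups are obtained in [1]:

- $1-1/S$ for compact abelian groups and filters with at most $S$ frequencies;
- $1-1/n$ for groups of order $n$;
- $1-1/(\mathcal ND^2)$ for LCA groups, where $\mathcal N$ is a covering number and $D$ a doubling constant.

Zou and Lerman [7, Proposition 3.3] obtain $1-2/n$ for graphs on $n$ vertices, by an argument that also applies to finite groups. All four bases come from iterating an estimate for one layer. Nonabelian finite groups are also treated in [8], under conditions on the low-pass filter.

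More recently, Getter [9] proved that $W_N(f)\to0$ for every Parseval filter bank on $\mathbb R^d$ whose low-pass multiplier is nonzero at the origin, and gave an example with subexponential decay. We borrow two ideas from that paper: following autocorrelations across layers, and transplanting periodic examples by a nonnegative band-limited window. To our knowledge, the optimal base has not been determined in any of the group settings above.

### B. Our contributions

We give examples and upper bounds that agree up to second-order terms.

| Class of networks | Previous base | New base | Attained by an example |
|---|---|---|---|
| Equivariant layers of rank $\le S$ | – | $1-\frac{2}{S+8}$ | $1-\frac{2}{S+1}$ |
| Compact group scattering, bandwidth $\le S$ | $1-\frac1S$ (abelian) | $1-\frac{4}{S+64}$ | $\big(1-\frac{2}{S+1}\big)^2$ |
| Scattering over any given group of order $n$ | $1-\frac2n$ | $1-\frac{4}{n+63}$ | $\big(1-\frac2n\big)^2$ |

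The prefactors $C$ tend to $1$ as $S,n\to\infty$. Thus the depth guarantees of [1] for compact and finite groups improve asymptotically by a factor of exactly four.

The examples in the table are elementary. The work lies in showing that nothing is substantially slower, which cannot be done by comparing the energies of consecutive layers. We use a corrected energy, together with a refinement of Young's inequality for functions of mean zero.

We also construct exact eigenfunctions of the filter–modulus map. They show that the order $1/S$ is optimal on every metrizable compact abelian group with more than $S$ elements, and that the order $1/\mathcal N$ is optimal on $\mathbb R^d$. Finally, we replace $D^2$ by $1+\sqrt D$ and show that $D$ cannot be dropped.

## II. Optimal energy decay in equivariant feature extractors

### A. An equivariant model for feature extraction

We use the model of [1, Section II] with the modulus as nonlinearity. For $\ell\ge0$, let $\mathcal H^{(\ell)}$ be the complex $L^2$-space of a measure space. For $\ell\ge1$, let $\mathcal L^{(\ell)}$ be a countable family of bounded operators $\mathcal H^{(\ell-1)}\to\mathcal H^{(\ell)}$. For paths $p=(L_1,\dots,L_N)\in\mathcal L^{(1)}\times\dots\times\mathcal L^{(N)}$, put
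$$U[p]f=\big|L_N\cdots|L_1f|\cdots\big|,\qquad W_N(f)=\sum_p\|U[p]f\|^2 .$$

Let a compact group $G$ act on each measure space by measure-preserving maps, so that the translations $T_hg=g(h^{-1}\,\cdot)$ are strongly continuous. Integrals over $G$ use the Haar probability measure. The operator $P=\int T_h\,dh$ is the orthogonal projection onto the invariant functions.

**Assumption II.1.** For all $\ell\ge1$ and $F\in\mathcal H^{(\ell-1)}$,
$$\sum_{L\in\mathcal L^{(\ell)}}\|LF\|^2\le\|F\|^2 .$$
Moreover, every $L$ is equivariant, $LT_h=T_hL$, and high-pass, $LP=0$.

This assumption is in force throughout the section. Its first part follows from [1, Assumption II.1]. Note that also $PL=0$.

### B. Autocorrelations

For a signal $g$, define the continuous functions
$$R_g(h)=\langle T_hg,g\rangle,\qquad r_g=\operatorname{Re}R_g,\qquad a_g=R_{|g|}\ge|R_g| .$$
Writing $t_+=\max(t,0)$, put
$$m(g)=\int a_g=\big\|P|g|\big\|^2,\qquad \Delta(g)=\int\big(a_g^2-(r_g)_+^2\big)\ge0 .$$

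The energy $m(g)$ leaves the network at the next layer. The quantity $\Delta(g)$ measures how much the modulus raises the autocorrelation. Equivariant filters only redistribute autocorrelation among the branches, so this gain cannot be undone. The next theorem lets us count it as a loss of energy.

**Theorem II.2.** *Let $\lambda\ge0$ and $\tau>0$ satisfy $C:=1+2\lambda\tau\ge\tau$. Suppose that*
$$m(g)+\lambda\Delta(g)\ge\tau \tag{1}$$
*for every unit vector $g$ in the range of one of the operators $L$. Then, for all $f$ and $N$,*
$$W_N(f)\le C\,W_1(f)\,(1-\tau/C)^{N-1}.$$

*Proof.* See Appendix A. ∎

The case $\lambda=0$ is the one-layer argument underlying [1] and [7].

### C. The optimal generic rate

**Corollary II.3.** *Suppose that the translates of each vector in the range of each $L$ span a space of dimension at most $S$. Then*
$$W_N(f)\le\Big(1+\frac8S\Big)\,W_1(f)\,\Big(1-\frac2{S+8}\Big)^{N-1}.$$
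*For every $S\ge2$, there are such a network and an input with*
$$W_N(f)=W_1(f)\Big(1-\frac2{S+1}\Big)^{N-1}>0\qquad(N\in\mathbb N).$$

*Proof.* See Appendix B. ∎

**Remark II.4.** The hypothesis holds if every $L$ has rank at most $S$. It also holds for CNNs over compact abelian groups with any number of channels, if every $L$ passes at most $S$ frequencies. The example is both a scattering CNN over a symmetric group and a multichannel CNN over $\mathbb Z_{S+1}$.

## III. Optimal energy decay in scattering CNNs over groups

### A. Compact group scattering

Let $G$ be compact. A *filter bank* is a countable family $\Psi\cup\{\chi\}\subseteq L^2(G)$ such that $\int\psi=0$ for all $\psi\in\Psi$ and
$$\|F*\chi\|^2+\sum_{\psi\in\Psi}\|F*\psi\|^2=\|F\|^2\qquad(F\in L^2(G)). \tag{2}$$
Every layer uses the operators $F\mapsto F*\psi$. They satisfy Assumption II.1 for left translations, and now $m(g)=\|g\|_1^2$.

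The *bandwidth* of a filter is the Plancherel measure of its Fourier support,
$$s(\psi)=\sum_{\pi\in\widehat G:\ \widehat\psi(\pi)\ne0}(\dim\pi)^2 .$$
It equals $\#\operatorname{supp}\widehat\psi$ if $G$ is abelian, and it is at most $\#G-1$ if $G$ is finite.

Signals on a group also have a right autocorrelation,
$$R'_g(k)=\int g(x)\overline{g(xk)}\,dx,\qquad r'_g=\operatorname{Re}R'_g .$$
Young's inequality gives $\|a_g\|^2\le\|g\|_1^2\|g\|^2$. If $g$ has mean zero and both autocorrelations are nearly unchanged by the modulus, the following inequality gains a factor of nearly four.

**Proposition III.1.** *Every $g\in L^2(G)$ with $\int g=0$ satisfies*
$$\|(r_g)_+\|^2+\|(r'_g)_+\|^2-\|a_g\|^2\le\tfrac14\,\|g\|_1^2\,\|g\|^2 .$$

*Proof.* See Appendix C. ∎

### B. The optimal setting-specific rate

**Theorem III.2.** *Let $G$ be compact, and let $s(\psi)\le S$ for all $\psi\in\Psi$. Then, for all $f\in L^2(G)$ and $N\in\mathbb N$,*
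$$W_N(f)\le\Big(1+\frac{64}S\Big)\,W_1(f)\,\Big(1-\frac4{S+64}\Big)^{N-1}.$$
*For $S\ge2$, every group of order $S+1$ carries such a filter bank and an input with*
$$W_N(f)=W_1(f)\Big(1-\frac2{S+1}\Big)^{2(N-1)}>0\qquad(N\in\mathbb N).$$
*In particular, the optimal base on any group of order $n$ is $1-4/n+O(n^{-2})$, uniformly in the group.*

*Proof.* See Appendix D. ∎

**Remark III.3.** Let $0<\varepsilon<1$. Taking logarithms shows that the least depth which guarantees $W_N(f)\le\varepsilon W_1(f)$ at bandwidth $S$ is
$$\frac S4\log\frac1\varepsilon+O\Big(1+\log\frac1\varepsilon\Big),$$
with an absolute implied constant. The new base is smaller than that of [1, Theorem III.2] for $S\ge22$, and smaller than that of [7] for $n\ge64$.

**Remark III.4.** A prefactor is unavoidable, because [1, Theorem III.2] is exact for $N=2$. On $\mathbb Z_S\times\mathbb Z_2$, take $f(x,y)=(-1)^y\mathbf 1_{\{x=0\}}$. Let $\chi$ take the mean, and let one filter project onto the $S$ frequencies of $f$. Then $W_1(f)=1/S$ and $W_2(f)=1/S-1/S^2$.

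The constants $1$, $2$ and $4$ are therefore all asymptotically sharp: for one layer, for deep networks that mix channels, and for deep scattering networks, respectively.

### C. Slowly decaying signals on other groups

The example in Theorem III.2 needs a finite group, or a finite quotient, of the right order. A variational construction removes this restriction at the cost of a constant. Let $P_\Lambda$ denote the Fourier projection onto a set $\Lambda$ of characters.

**Proposition III.5.** *Let $G$ be compact abelian, and let $\Lambda=\Lambda^{-1}\subseteq\widehat G\setminus\{1\}$ be finite. Suppose that $u\ge0$ has spectrum in $\Lambda\cup\{1\}$, that $\int u=1$, and that $M:=\|u\|^2>1$. Then there are a real function $g\neq0$ with spectrum in $\Lambda$ and a number $\beta\ge0$ such that*
$$P_\Lambda|g|=\beta g,\qquad \beta^2\ge1-4/M .$$

**Corollary III.6.** *Let $G$ be a metrizable compact abelian group, and let $S$ be an integer with $14<S<\#G$. There are a filter bank of bandwidth at most $S$ and an input with*
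$$W_N(f)\ge W_1(f)(1-14/S)^{N-1}>0\qquad(N\in\mathbb N).$$

*Proof.* See Appendix E for both statements. ∎

### D. LCA group scattering

We now adopt the setting of [1, Theorem III.4]. The group $G$ is LCA, and the filters lie in $L^1\cap L^2$ and satisfy (2). The set $\Gamma\subseteq\widehat G$ is a symmetric open neighborhood of the identity, and every $\widehat\psi$ vanishes on the product set $\Gamma^8$.

Let $\mathcal N$ be the least number such that each $\operatorname{supp}\widehat\psi$ is covered by $\mathcal N$ translates of $\Gamma^2$. With $\mu$ the Haar measure of $\widehat G$, let $D=\mu(\Gamma^4)/\mu(\Gamma^2)$.

**Theorem III.7.**

1. *For every such filter bank with $\mathcal N<\infty$,*
$$W_N(f)\le W_1(f)\Big(1-\frac1{\mathcal N\min\{D,\,1+\sqrt D\}}\Big)^{N-1}.$$
2. *Let $G=\mathbb R^d$, let $\Gamma$ be bounded, let $n>12$ be an integer, and let $\varepsilon>0$. There are a Schwartz filter bank with $\mathcal N\le n$ and $\mu(\operatorname{supp}\widehat\psi)<\varepsilon$ for all $\psi\in\Psi$, and a Schwartz input, such that*
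$$W_N(f)\ge W_1(f)(1-12/n)^{N-1}>0\qquad(N\in\mathbb N).$$
3. *There are constants $c_N>0$ with the following property. Each torus $\mathbb T^d$ carries a filter bank with $\mathcal N=1$ and $D=(9/5)^d$, and a unit vector $f$, such that*
$$W_N(f)\ge1-ND^{-c_N}\qquad(N\in\mathbb N).$$

*Proof.* See Appendix F. ∎

**Remark III.8.** By part 2, the covering number cannot be replaced by the measure of the Fourier supports, although this measure suffices on compact groups. By part 3, no base below $1$ holds with both base and prefactor depending on $\mathcal N$ alone. With prefactor $1$, the case $N=2$ shows that a positive power of $D$ is necessary.

We do not determine the best exponent of $D$, which lies in $(0,\tfrac12]$. Nor do we determine the best constant in front of $1/S$ on an individual infinite group such as the circle, which asymptotically lies between $4$ and $14$.

## References

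[1] M. Getter, "Digital implementations of deep feature extractors are intrinsically informative," SampTA 2025, arXiv:2502.15004.

[2] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[3] I. Waldspurger, "Exponential decay of scattering coefficients," arXiv:1605.07464.

[4] T. Wiatowski, P. Grohs, and H. Bölcskei, "Energy propagation in deep convolutional neural networks," arXiv:1704.03636.

[5] W. Czaja and W. Li, "Analysis of time-frequency scattering transforms," arXiv:1606.08677.

[6] H. Führ and M. Getter, "Energy propagation in scattering convolution networks can be arbitrarily slow," arXiv:2406.05121.

[7] D. Zou and G. Lerman, "Graph convolutional neural networks via scattering," arXiv:1804.00099.

[8] M. T. Arias, D. Barbieri, and E. Hernández, "Scattering networks on noncommutative finite groups," arXiv:2505.20950.

[9] M. Getter, "Universal admissibility for scattering transforms," arXiv:2608.18064.

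## IV. Appendix

### A. Proof of Theorem II.2

Let $\mathcal K$ be the set of continuous $\kappa:G\to[0,\infty)$ with $\int\kappa\le\tau$. Define the corrected energy $V$ by
$$V_\kappa(g)=\Big(C+\lambda\int\kappa^2\Big)\|g\|^2-2\lambda\int\kappa\,r_g,\qquad V(g)=\inf_{\kappa\in\mathcal K}V_\kappa(g).$$
It is homogeneous of degree two. Since $|r_g|\le\|g\|^2$ and $0\in\mathcal K$,
$$\|g\|^2\le V(g)\le C\|g\|^2. \tag{3}$$

*Filtering does not increase $V$.* Fix a layer and put $Q=(I-\sum_LL^*L)^{1/2}$. By Assumption II.1, this operator is well defined and commutes with translations. Hence
$$R_F=R_{QF}+\sum_LR_{LF},$$
with uniform convergence. As $\|g\|^2=R_g(e)$, the quantity $V_\kappa(g)$ is a continuous real-linear functional of $R_g$. Therefore
$$V_\kappa(F)=V_\kappa(QF)+\sum_LV_\kappa(LF)\ge\sum_LV(LF).$$
Taking the infimum over $\kappa$ gives
$$\sum_LV(LF)\le V(F). \tag{4}$$

*Taking the modulus and removing the invariant part decreases $V$.* Let $g$ be a unit vector satisfying (1), and abbreviate $a=a_g$, $r=r_g$, $m=m(g)$. Put $F=|g|-P|g|$. Then $R_F=a-m$ and $\|F\|^2=1-m$. Using $\int\kappa\le\tau$ and $C-2\lambda\tau=1$, we obtain
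$$V_\kappa(F)\le C-m+\lambda\int(\kappa^2-2\kappa a)\qquad(\kappa\in\mathcal K). \tag{5}$$

If $m\ge\tau$, then (5) and $a\ge r$ give $V_\kappa(F)\le V_\kappa(g)-\tau$ for every $\kappa$.

If $m<\tau$, then $a\in\mathcal K$, and (5) gives
$$V(F)\le C-m-\lambda\int a^2 .$$
On the other hand, $\kappa^2-2\kappa r\ge-r_+^2$ for $\kappa\ge0$, so
$$V(g)\ge C-\lambda\int r_+^2 .$$
Subtracting and using (1) yields $V(g)-V(F)\ge m+\lambda\Delta(g)\ge\tau$.

In both cases, (3) implies
$$V(F)\le V(g)-\tau\le(1-\tau/C)V(g).$$

*Iteration.* The operators of the next layer satisfy $L|g|=LF$. By (4) and homogeneity,
$$\sum_LV(L|g|)\le(1-\tau/C)V(g)$$
for every filtered signal $g$ in the network. The sum of $V$ over the filtered signals of a layer thus contracts by the factor $1-\tau/C$ at each step. By (3), this sum is at most $CW_1(f)$ in layer $1$ and at least $W_N(f)$ in layer $N$. ∎

### B. Proof of Corollary II.3

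We use a standard fact. If $E\subseteq C(G)$ is a left-invariant subspace of dimension at most $S$, then
$$|R(e)|^2\le S\|R\|^2\qquad(R\in E). \tag{6}$$
Indeed, for an orthonormal basis $(e_j)$ of $E$, the function $\sum_j|e_j|^2$ does not depend on the basis. It is therefore invariant, and equal to $\dim E$. Cauchy–Schwarz gives (6).

*Upper bound.* Let $g$ be a unit vector in the range of some $L$. The functions $h\mapsto\langle T_hg,v\rangle$, with $v$ in the span of the translates of $g$, form a space as in (6). Hence $\int a_g^2\ge\|R_g\|^2\ge1/S$.

Moreover, $\int r_g=\|Pg\|^2=0$ and $r_g\le1$, so
$$m(g)\ge\int|r_g|=2\int(r_g)_+\ge2\int(r_g)_+^2 .$$
Thus $m(g)+2\Delta(g)\ge2\int a_g^2\ge2/S$. Apply Theorem II.2 with $\lambda=2$ and $\tau=2/S$.

*Example.* Let $n=S+1$, let $G$ be the symmetric group on $\{1,\dots,n\}$, and put $\rho=1-2/n$. For $v\in\mathbb C^n$ with $\sum_iv(i)=0$, define
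$$(J_\pm v)(x)=v(x(1))\pm v(x(2))\qquad(x\in G).$$
Both maps are equivariant, and
$$\|J_\pm v\|^2=\frac2n\Big(1\mp\frac1{n-1}\Big)\sum_i|v(i)|^2 .$$
In particular, $\|J_+v\|^2=\rho\|J_-v\|^2$.

Set $LJ_+v=\sqrt\rho\,J_-v$, and let $L$ vanish on the orthogonal complement of the range of $J_+$. Then $L$ is an equivariant partial isometry of rank $S$ that annihilates constants. Use it as the only operator in every layer.

For $v=\mathbf 1_{\{1\}}-1/n$, the function $J_-v$ is the difference of the indicators of the disjoint sets $\{x(1)=1\}$ and $\{x(2)=1\}$. Hence
$$|J_-v|=J_+v+2/n,\qquad L|J_-v|=\sqrt\rho\,J_-v .$$
The input $f=J_+v$ therefore has $W_N(f)=\rho^{N-1}W_1(f)>0$. ∎

To justify the last sentence of Remark II.4, note that $L$ and the projection $I-L^*L$ commute with left translations. They are therefore convolutions, and they satisfy (2). One may also restrict the action to the subgroup generated by an $n$-cycle, with its orbits as channels. Averaging over this subgroup annihilates the range of $J_+$, so $L$ remains high-pass.

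### C. Proof of Proposition III.1

We insert phase weights into the Cauchy–Schwarz proof of Young's inequality. Write $g=wz$ with $w=|g|$ and $|z|=1$, and put
$$c(x,y)=\tfrac12|z(x)+z(y)|\in[0,1].$$
Since $c(x,y)^2=\frac12\big(1+\operatorname{Re}z(x)\overline{z(y)}\big)$ and $\int g=0$,
$$\int w(y)\,c(x,y)^2\,dy=\tfrac12\|g\|_1\quad\text{for every }x. \tag{7}$$
Also $c(x,y)^2\ge\big(\operatorname{Re}z(x)\overline{z(y)}\big)_+$, which gives
$$
\begin{aligned}
b(h)&:=\int w(x)w(hx)\,c(x,hx)^2\,dx\ge r_g(h)_+,\\
b'(k)&:=\int w(x)w(xk)\,c(x,xk)^2\,dx\ge r'_g(k)_+ .
\end{aligned}\tag{8}
$$

Let $x,h,k$ be independent and Haar distributed, and set
$$x_0=x,\qquad x_1=hx,\qquad x_2=hxk,\qquad x_3=xk .$$
Write $w_i=w(x_i)$ and $c_{ij}=c(x_i,x_j)$, and put
$$\Omega=w_0w_1w_2w_3,\qquad X=c_{01}c_{32},\qquad Y=c_{03}c_{12}.$$
Given $h$, the points $x_0,x_3$ are independent and Haar distributed. Given $k$, so are $x_0,x_1$. Hence
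$$\mathbb E\,\Omega=\|a_g\|^2,\qquad \mathbb E[\Omega X^2]=\|b\|^2,\qquad \mathbb E[\Omega Y^2]=\|b'\|^2. \tag{9}$$

Since $x_2=x_1x_0^{-1}x_3$, each of the triples $(x_0,x_1,x_3)$ and $(x_2,x_1,x_3)$ is independent and Haar distributed. By Cauchy–Schwarz and (7),
$$
\begin{aligned}
\mathbb E[\Omega XY]&\le\mathbb E\big[w_0^2\,w_1w_3\,c_{01}^2c_{03}^2\big]^{1/2}\;\mathbb E\big[w_2^2\,w_1w_3\,c_{21}^2c_{23}^2\big]^{1/2}\\
&=\tfrac14\|g\|_1^2\,\|g\|^2 .
\end{aligned}
$$

Finally, $XY\ge X+Y-1\ge X^2+Y^2-1$ for $X,Y\in[0,1]$. Multiply by $\Omega$, take expectations, and use (9) and (8). ∎

### D. Proof of Theorem III.2

*Upper bound.* Let $g=F*\psi$ be a unit vector. Proposition III.1 says that
$$\|(r'_g)_+\|^2\le\Delta(g)+\tfrac14m(g). \tag{10}$$

The two autocorrelations have the same average over conjugacy classes:
$$R^\circ(h):=\int R_g(yhy^{-1})\,dy=\int R'_g(tht^{-1})\,dt .$$
To see this, substitute $y=xt$ in $\iint g(x)\overline{g(yhy^{-1}x)}\,dy\,dx$.

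By the Peter–Weyl theorem, $\psi$ lies in a subspace $E\subseteq C(G)$ of dimension $s(\psi)$ that is invariant under left and right translations. The functions $g$, $\overline{R'_g}$ and $\overline{R^\circ}$ arise successively from $\psi$ as superpositions of translates, so they lie in $E$. Since $R^\circ(e)=1$, (6) gives $\|R^\circ\|^2\ge1/S$.

For $\zeta\in\mathbb C$, we have
$$|\zeta|^2=\operatorname{dist}(\zeta,[0,\infty))^2+(\operatorname{Re}\zeta)_+^2,$$
and both summands are convex. Take $\zeta=R^\circ(h)$. Apply Jensen's inequality to the first summand with the first formula for $R^\circ$, and to the second summand with the second formula. Integrating over $h$ yields
$$\frac1S\le\int\big(|R_g|^2-(r_g)_+^2\big)+\|(r'_g)_+\|^2\le2\Delta(g)+\tfrac14m(g),$$
where the last step uses $|R_g|\le a_g$ and (10).

Thus (1) holds with $\lambda=8$ and $\tau=4/S$. Theorem II.2 applies with $C=1+64/S$ and $\tau/C=4/(S+64)$.

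*Example.* Let $\#G=n=S+1$. Define $F*\chi=\int F$, and use the single filter $F*\psi=F-\int F$, which has bandwidth $S$. The input $f=\mathbf 1_{\{e\}}-1/n$ satisfies
$$f*\psi=f,\qquad |f|=(1-2/n)\mathbf 1_{\{e\}}+1/n .$$
Hence $|f|*\psi=(1-2/n)f$, and the claim follows by iteration. ∎

### E. Proofs of Proposition III.5 and Corollary III.6

*The eigenfunction.* Consider $J(g)=\int g|g|$ on the finite-dimensional space of real functions with spectrum in $\Lambda$. This functional is odd and continuously differentiable. Since $\Lambda$ is symmetric, its gradient is $2P_\Lambda|g|$. A maximizer $g$ on the unit sphere therefore satisfies $P_\Lambda|g|=\beta g$, where $\beta=J(g)\ge0$ is the maximum.

Test with $v=u-1$, for which $\|v\|^2=M-1$. As $u\ge0$ and $M>1$,
$$\int(1-u)_+^2\le\int(1-u/M)^2=1-1/M .$$
Consequently,
$$\beta\ge\frac{J(v)}{\|v\|^2}=1-\frac{2\int(1-u)_+^2}{M-1}\ge1-\frac2M,$$
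and $\beta^2\ge2\beta-1\ge1-4/M$. ∎

*The filter bank.* Among the subgroups of $\widehat G$ of order at most $S+1$, choose $H$ of largest order. Let $K\ge1$ be the largest integer with $(2K-1)\#H\le S+1$.

If $K=1$, put $\xi=1$. If $K\ge2$, then $H\neq\widehat G$, and we choose $\xi\notin H$. By maximality of $H$, the order of $\xi$ modulo $H$ then exceeds $(S+1)/\#H$. In both cases, the cosets $\xi^jH$ with $|j|<K$ are distinct. Define
$$u=\Big(\sum_{\eta\in H}\eta\Big)\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)\xi^j .$$
The first factor is a positive multiple of an indicator and the second is a Fejér kernel, so $u\ge0$. Also $\int u=1$, and the nontrivial frequencies of $u$ form a symmetric set $\Lambda$ with $\#\Lambda\le S$. Moreover,
$$M=\#H\,\frac{2K^2+1}{3K}\ge\frac3{10}(2K+1)\#H>\frac{3S}{10}.$$
The middle inequality is equivalent to $(2K-5)(K-2)\ge0$, which holds for all integers $K$.

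Take $\widehat\chi=\mathbf 1_{\{1\}}$ and $\widehat\psi=\mathbf 1_\Lambda$, and add one filter for each of the countably many remaining characters. For the eigenfunction $g$, we have $W_1(g)=\|g\|^2$. The path $(\psi,\dots,\psi)$ alone contributes $\beta^{2(N-1)}\|g\|^2$ to $W_N(g)$, and $\beta^2\ge1-14/S$. ∎

### F. Proof of Theorem III.7

*Part 1.* We use the modulation argument of [1], [2], [5], applied to a quadratic form as in [9, Lemma 2.1]. Note that $\mu(\Gamma^8)<\infty$, because $|\widehat\chi|=1$ almost everywhere on $\Gamma^8$.

Let $u\ge0$ be a nonzero, bounded, symmetric function on $\widehat G$ that vanishes outside $\Gamma^4$, and put $q=u*u/\|u\|^2$. Then $0\le q\le|\widehat\chi|^2$ almost everywhere. Also $q=\widehat\phi$ for the nonnegative integrable function $\phi=|\mathcal F^{-1}u|^2/\|u\|^2$. For $g\in L^2(G)$ and $\eta\in\widehat G$,
$$\int q(\eta^{-1}\xi)|\widehat g(\xi)|^2\,d\mu(\xi)=\langle g*(\eta\phi),g\rangle\le\langle|g|*\phi,|g|\rangle\le\big\||g|*\chi\big\|^2 .$$
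For $g=F*\psi$, summing over the centers $\eta$ of a covering gives
$$\mathcal N\,\big\||g|*\chi\big\|^2\ge\|g\|^2\inf_{\Gamma^2}q .$$

On $\Gamma^2$ we have $\mathbf 1_{\Gamma^2}*\mathbf 1_{\Gamma^4}=\mu(\Gamma^2)$. The choice $u=\mathbf 1_{\Gamma^4}$ thus gives $q\ge1/D$ there. The choice $u=\sqrt D\,\mathbf 1_{\Gamma^2}+\mathbf 1_{\Gamma^4}$ gives
$$q\ge\frac{2\sqrt D}{2D+2\sqrt D}=\frac1{1+\sqrt D}\quad\text{on }\Gamma^2 .$$
Summing over paths and using (2) proves part 1.

*Part 2.* Let $K=\lfloor n/2\rfloor+1$ and $\Lambda=\{j\in\mathbb Z:0<|j|<K\}$, so that $\#\Lambda\le n$. The Fejér kernel with spectrum $\Lambda\cup\{0\}$ has $M\ge2K/3>n/3$. Proposition III.5 yields $g\ne0$ on $\mathbb T=\mathbb R/\mathbb Z$ with $P_\Lambda|g|=\beta g$ and $\beta^2\ge1-12/n$. We transplant it as in [9, Section 4].

Choose $\delta>0$ so that the closed ball $B_{2\delta}$ lies in $\Gamma^2$ and has volume less than $\varepsilon/n$. Normalizing a locally finite family of bumps gives real functions $\phi_0,\phi_1,\ldots\in C_c^\infty(\mathbb R^d)$ with $\sum_i\phi_i^2=1$, where each $\phi_i$ with $i\ge1$ vanishes on $\Gamma^8$ and is supported in a translate of $B_{2\delta}$.

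Choose $\omega\in\mathbb R^d$ so long that the balls $j\omega+B_{2\delta}$, $j\in\mathbb Z$, are disjoint and miss $\operatorname{supp}\phi_0$ for $j\ne0$. Let $\theta$ be real and smooth, supported in $\Lambda\omega+B_{2\delta}$, and equal to $\pi/2$ on $\Lambda\omega+B_\delta$. Then
$$\widehat\chi=\phi_0,\qquad\widehat\psi_0=\sin\theta,\qquad\widehat\psi_i=\phi_i\cos\theta\quad(i\ge1)$$
defines a filter bank with the required supports.

Let $v\ge0$ be a nonzero Schwartz function with spectrum in $B_\delta$, and put $f(x)=v(x)g(\omega\cdot x)$. Then $f*\psi_0=f$. In the expansion
$$|f|(x)=\sum_{j\in\mathbb Z}\widehat{|g|}(j)\,v(x)e^{2\pi ij\omega\cdot x},$$
the $j$-th term has spectrum in $j\omega+B_\delta$. The filter $\psi_0$ keeps the terms with $j\in\Lambda$ and removes the others, so $|f|*\psi_0=\beta f$. Hence $W_N(f)\ge\beta^{2(N-1)}W_1(f)$.

*Part 3.* Take $\Gamma=\{-1,0,1\}^d$, so that $D=(9/5)^d$ and $\Gamma^8=\{-8,\dots,8\}^d$. Partition $\mathbb Z$ into the blocks $\{0\}$, $\{2j-1,2j\}$ and $\{-2j,-2j+1\}$, $j\ge1$. Let $\widehat\chi=\mathbf 1_{\Gamma^8}$, and let the $\widehat\psi$ be the indicators of those products of $d$ blocks that lie outside $\Gamma^8$. Then (2) holds and $\mathcal N=1$.

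On $\mathbb T$, put $U_IF=|P_IF|$ for every block $I$, including the blocks inside $\{-8,\dots,8\}$. Let $f_0(x)=|1+e^{2\pi ix}|/\sqrt2$, and for $t\ge0$ define
$$q_t=\sum_{I_1,\dots,I_t}\big\|P_{\{-8,\dots,8\}}U_{I_t}\cdots U_{I_1}f_0\big\|^2 .$$
Without the outer projection, this sum equals $1$. We claim that $q_t<1$.

For nonzero $z_0,z_1\in\mathbb C$, the function $|z_0+z_1e^{2\pi ix}|$ is a positive multiple of a translate of
$$(1-s\cos2\pi x)^{1/2}=1-\sum_{j\ge1}\Big|\tbinom{1/2}{j}\Big|\,s^j\cos^j2\pi x$$
for some $0<s\le1$. The series converges absolutely and uniformly. It shows that the Fourier coefficient at every nonzero frequency is nonzero. By induction, every signal along the path $I_1=I_2=\dots=\{1,2\}$ has this form, and so has energy outside $\{-8,\dots,8\}$. This proves the claim.

For $f=f_0^{\otimes d}$, all propagators factor over the coordinates. Enlarging the set of paths to include all products of blocks shows that the energy extracted by $\chi$ at depth $t$ is at most $q_t^d$. By (2),
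$$W_N(f)\ge1-\sum_{t=0}^{N-1}q_t^d\ge1-ND^{-c_N},$$
where $c_N>0$ is defined by $(9/5)^{-c_N}=\max_{t<N}q_t$. ∎
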